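# On the number of sample sizes at which a combined classifier loses to the best individual classifier

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given $J$ arbitrary two-class classification rules, call a sample size $n$ exceptional for a combined classifier if its error probability exceeds by more than $\epsilon$ that of the best rule trained on all $n$ observations. For each $\epsilon$ we construct a randomized combined classifier with $O(\epsilon^{-3}\log J)$ exceptional sizes under every distribution. No convergence or stability of the rules is assumed. For classifiers that do not depend on the data, $O(\epsilon^{-2}\log J)$ is attainable. Our main result rules this out for trained classifiers. For every small $\epsilon$ and every $J\ge2$ there are $J$ rules against which any combined classifier has $\Omega(\epsilon^{-5/2}\log J)$ exceptional sizes under some distribution. For small $\epsilon$, the order $\epsilon^{-3}\log J$ is exact when $\log J\ge 32/\epsilon$. It is also exact for every $J\geq 2$ among methods that use only the labels and the out-of-sample predictions along one ordering of the data. For fixed $J$ and unrestricted methods, the exponent remains open between $5/2$ and $3$.

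**Keywords:** Classification, aggregation, lower bounds, data splitting, percolation.

## 1 Introduction

Let $(\boldsymbol\chi,Y)$ be a random pair with unknown distribution $P$, where the label $Y\in\{-1,1\}$ is to be predicted from the covariate $\boldsymbol\chi$. Let $\mathbb T_n=\{(\boldsymbol\chi_i,Y_i)\}_{i\le n}$ consist of independent copies of this pair. A *rule* is a sequence of measurable, possibly randomized, classifiers $\widehat g_n$ constructed from $\mathbb T_n$. Its error is $L(\widehat g_n)=\mathbb P\{\widehat g_n(\boldsymbol\chi)\ne Y\}$, where the probability includes the data. Given $J$ rules $\widehat g_{n,1},\dots,\widehat g_{n,J}$, one would like a single rule that is nearly as good as the best of them. Which rule is best may change with $n$.

Continuing the work in [14] and [2], Mojirsheibani and Pouliot [15] train the $J$ classifiers on one part of the data and apply a nearest neighbor rule to their predictions on the other part. Their Theorem 1 compares the result with the classifiers trained on the *full* sample, and even with the best function of these. To pass from the partial to the full sample, they assume that the error of this benchmark converges (their Assumption B). We ask how far such a comparison can be taken, by any method, when nothing is assumed about the rules.

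The existing bounds concern other benchmarks. For classifiers fixed in advance, the optimal excess error is of order $\sqrt{\log J/n}$; see Devroye et al. [8] and Lecué [10]. Oracle inequalities for cross-validation and its variants refer to rules trained on a smaller sample; see van der Vaart et al. [19] and Maillard et al. [12]. The wrapper of Bousquet et al. [3] competes with a given rule at some sample size between $n/30-1$ and $n$. Exponential weighting [5] has excess error $O(\sqrt{\log J/n})$ on average over the sizes $1,\dots,n$, but against one rule chosen for all these sizes.

On the negative side, Luo and Barber [11] limit the power of black-box tests that compare two algorithms, and Nachum et al. [16] limit the accuracy of cross-validation as an estimate of risk. These results do not bound the error of a combined classifier, which need not estimate any risk or select any rule.

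We count the sample sizes at which a combined classifier loses more than $\epsilon$ to the full-sample benchmark, much as one counts $\epsilon$-suboptimal episodes in reinforcement learning [6]. This number can be bounded uniformly over all rules and distributions, but it is polynomially larger than the rate $\sqrt{\log J/n}$ suggests. In particular, for each large $n$ there are two rules that force an excess error of order $n^{-2/5}$ at a fixed fraction of the sizes up to $n$. This holds even for methods that know the rules completely and may retrain them without limit. We are not aware of an earlier lower bound of this kind.

Section 2 states the results, and Section 3 describes the examples behind the lower bounds. The proofs are in Section 4.

## 2 Main results

Let $\mathcal G$ be a set of at least two maps $G:\{-1,1\}^J\to\{-1,1\}$, and put

$$a_n=\min_{G\in\mathcal G}L\big(G(\widehat g_{n,1},\dots,\widehat g_{n,J})\big).$$

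If $\mathcal G$ consists of the $J$ coordinate maps, then $a_n$ is the error of the best individual classifier. If $\mathcal G$ consists of all $2^{2^J}$ maps, then $a_n$ is the benchmark of [15].

A *combined classifier* is any rule $(C_n)$. It may depend on the $J$ rules and on $\epsilon$, but not on $P$. We call $n$ *$\epsilon$-exceptional* if $L(C_n)>a_n+\epsilon$. For the coordinate maps, define

$$N(\epsilon,J)=\sup_{J\text{ rules}}\ \inf_{(C_n)}\ \sup_P\ \#\{n\ge1:\ n\text{ is }\epsilon\text{-exceptional}\}.\tag{1}$$

Let $N_{\rm all}(\epsilon,J)\ge N(\epsilon,J)$ be the same quantity for the set of all maps. The covariate in (1) is real, although the upper bound below holds on any measurable space. Logarithms are natural.

One subclass of methods will be singled out. Train $\widehat g_{m,j}$ on the first $m$ observations, and let $O_i=(\widehat g_{m,j}(\boldsymbol\chi_i))_{m<i,\,j\le J}$ be the out-of-sample predictions at $\boldsymbol\chi_i$. A combined classifier is *forward* if $C_n(\boldsymbol\chi_{n+1})$ is a possibly randomized function of $O_1,Y_1,\dots,O_n,Y_n,O_{n+1}$. The single-split classifier of [15] is forward when its training part is taken to be the first $m$ observations, which does not change its error. We write $N^{\rm f}$ and $N^{\rm f}_{\rm all}$ when the infimum in (1) is restricted to forward classifiers.

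For the upper bound we use all split points at once. Put $D=\log|\mathcal G|$ and fix an integer $\ell\ge1$. For $i\ge0$ let

$$v_i=2^i\ell,\qquad \lambda_i=\sqrt{Dv_i},\qquad \mathcal M_i=\{m\ge1:\ v_i\le n-m<2v_i\}.$$

For $m\in\mathcal M_i$, let $\widehat L(m,G)$ be the error frequency of $G(\widehat g_{m,1},\dots,\widehat g_{m,J})$ on the last $v_i$ observations. Among the $i$ with $\mathcal M_i\neq\emptyset$, choose one that minimizes

$$F_i=-\frac1{\lambda_i}\log\Big(\frac1{v_i|\mathcal G|}\sum_{m\in\mathcal M_i}\sum_{G\in\mathcal G}e^{-\lambda_i\widehat L(m,G)}\Big).$$

Then draw $(m,G)\in\mathcal M_i\times\mathcal G$ with probability proportional to $e^{-\lambda_i\widehat L(m,G)}$, and set $C_{n,\ell}=G(\widehat g_{m,1},\dots,\widehat g_{m,J})$. For $n\le\ell$ set $C_{n,\ell}=1$. This classifier is forward. Training on initial segments is also used in [3, 20], and the analysis of the weights is the standard PAC-Bayesian one [4].

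**Theorem 1** *The following hold for all rules and all distributions.*

*(a) If $0<\epsilon\le1$ and $\ell=\lceil196D/\epsilon^2\rceil$, then $(C_{n,\ell})$ has at most $1200\,\epsilon^{-3}\log|\mathcal G|$ sample sizes that are $\epsilon$-exceptional.*

*(b) If $\ell_n\to\infty$ and $n-\ell_n\to\infty$, then $\limsup_n L(C_{n,\ell_n})\le\inf_m a_m$.*

Part (b) gives the asymptotic optimality sought in [15] with no assumptions. Our main result limits any improvement of part (a).

**Theorem 2** *There are absolute constants $c,C,\epsilon_0>0$ such that, for $0<\epsilon\le\epsilon_0$ and $J\ge2$:*

*(a) $N(\epsilon,J)\ge c\,\epsilon^{-5/2}\log J$, even if only sizes $n\le C\epsilon^{-5/2}\log J$ are counted.*

*(b) If $\log J\ge32/\epsilon$, then $N(\epsilon,J)\ge c\,\epsilon^{-3}\log J$, even if only sizes $n\le C\epsilon^{-3}\log J$ are counted.*

For forward classifiers, Theorem 1(a) is sharp for both benchmarks and every $J\ge 2$.

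**Theorem 3** *For $J\ge2$ and $\epsilon>0$ below an absolute constant,*

$$N^{\rm f}(\epsilon,J)\asymp\epsilon^{-3}\log J\qquad\text{and}\qquad N^{\rm f}_{\rm all}(\epsilon,J)\asymp\epsilon^{-3}\,2^J,$$

*where $\asymp$ means equality up to absolute constant factors.*

**Remark 1** Theorem 2(a) can be restated as a rate. For every large $n$ there are two rules such that every combined classifier has, under some distribution,

$$L(C_t)>\min\{L(\widehat g_{t,1}),L(\widehat g_{t,2})\}+c'n^{-2/5}$$

for at least $c'n$ of the sizes $t\le n$. When $C'n^{1/4}\le\log J\le c'n$, part (b) gives the same statement for $J$ rules with $(\log J/n)^{1/3}$ in place of $n^{-2/5}$. Here $c',C'>0$ are absolute constants. By Theorem 1(a), the order $(\log J/n)^{1/3}$ is attainable outside any prescribed positive fraction of these sizes.

**Remark 2** A single split in fixed proportions can have infinitely many exceptional sizes. Let $Y=\boldsymbol\chi$ be uniform on $\{-1,1\}$. Let every rule output $\boldsymbol\chi$ when $n$ is a power of 4, and output 1 otherwise. With $m=\lfloor0.65n\rfloor$, as in the experiments of [15], the combined classifier has error $1/2$ at $n=4,16,64,\dots$, whereas $a_n=0$.

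**Remark 3** We have not determined the exponent of $N(\epsilon,J)$ for fixed $J$. By Theorem 3, a method with exponent below 3 cannot be forward. The rules in our lower bounds are artificial and depend on $\epsilon$, and the constant in Theorem 2(a) is extremely small.

## 3 Examples

The lower bounds are assembled from simpler problems. A *block* with bias $\rho\in(0,1)$ consists of:

- a random parameter $\omega$ with finitely many values;
- two functions of $\omega$, the public information $\zeta$ and the *hint* $\theta$;
- functions $\sigma_\omega$ from a fixed finite set to $\{-1,1\}$.

Given $\omega$, the observations $(Z_i,R_i)$ are independent. Each $Z_i$ is uniform on the finite set, and $R_i\in\{-1,1\}$ has conditional mean $\rho\,\sigma_\omega(Z_i)$. With $Z$ a fresh uniform point, put

$$\phi(s)=\mathbb E\,\big|\mathbb E[\sigma_\omega(Z)\mid Z,\zeta,(Z_i,R_i)_{i\le s}]\big|.$$

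This is the largest expected product of $\sigma_\omega(Z)$ with a $[-1,1]$-valued predictor based on $Z$, $\zeta$ and $s$ observations. Define $\phi^*(s)$ in the same way, with $\theta$ also given. Both functions are nondecreasing and take values in $[0,1]$.

**Proposition 1** *Let $B,J\ge2$ and $h$ be integers and $0<\gamma\le1$. Assume that $h\ge8B/\gamma$ and $h\gamma^2\ge c_0B^2\log J$ for some $c_0>0$. Suppose that, for every $\rho\in[1/(2B),1/B]$ and every integer $s\in[hB,3hB]$, there is a block with bias $\rho$ whose hint takes $J$ values and for which*

$$\phi^*(s)\ge\phi(s+5h)+\gamma.\tag{2}$$

*Then $N(\gamma/(16B),J)\ge\alpha hB$, where $\alpha>0$ depends only on $c_0$. Only sizes below $4hB$ need be counted.*

The proof runs $B$ blocks in successive stages, and each rule acts on one possible value of the current hint. When a stage ends, the covariates disclose the fraction $1/(2B)$ of the population that caused its bias. The remaining labels then look like fair coins again. We time the disclosures by Shamir's secret sharing [18]. Keys that become readable only from a large sample appear earlier in Decatur et al. [7].

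The difficulty lies in (2). The combined classifier holds about $B$ times as many old observations as a stage adds. These must make the hint useful without revealing it. In both examples below, $\rho$ and $s$ range as in Proposition 1.

**Example A** *(A nearly critical random graph).* Let $J=2^K$ and $h=36KB^4$, and put

$$V=1+\Big\lceil\frac{2(s+5h)\rho^2}{1-1/B}\Big\rceil,\qquad\mu=\sqrt{\frac K{2VB}}.$$

Take independent uniform signs $u_1,\dots,u_V$ and $\theta_1,\dots,\theta_K$. The point $Z=\{a,a'\}$ is a uniform pair of distinct vertices in $\{1,\dots,V\}$, and $\sigma_\omega(Z)=u_au_{a'}$.

Independently, each vertex $a$ is a *seed* with probability $\mu$, in which case it receives a uniform group $k(a)\in\{1,\dots,K\}$. The public information lists the seeds, their groups and the products $u_a\theta_{k(a)}$. The hint is $\theta=(\theta_1,\dots,\theta_K)$. Without the seeds this is a censored block model just below its reconstruction threshold; see [1].

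**Proposition 2** *There are absolute constants $K_0,B_0,\gamma_0>0$ such that Example A satisfies (2) with $\gamma=\gamma_0/B$ whenever $K\ge K_0$ and $B\ge B_0$.*

**Example B** *(A random code near capacity).* Let $D=\log J$ and $h=\lfloor B^2D/40\rfloor$, and put

$$\kappa=\tfrac{1+\rho}2\log(1+\rho)+\tfrac{1-\rho}2\log(1-\rho),\qquad M=\lceil e^{s\kappa-D/2}\rceil.$$

Let $\omega$ be uniform on $\Omega=\{1,\dots,J\}\times\{1,\dots,M\}$, with its first coordinate as the hint. Let $Z$ be uniform on $\{-1,1\}^\Omega$ and $\sigma_\omega(Z)=Z(\omega)$. There is no public information.

**Proposition 3** *If $B\ge2$ and $\log J\ge1000B$, then Example B satisfies (2) with $\gamma=1/2$.*

## 4 Proofs

PROOF OF THEOREM 1

Let $L(m,G)$ be the error of $G(\widehat g_{m,1},\dots,\widehat g_{m,J})$, conditional on these fitted classifiers. For $m\in\mathcal M_i$, the last $v_i$ observations are independent of them. Since $\lambda_i^2/v_i=D$ and $|\mathcal M_i|\le v_i$, Hoeffding's lemma shows that

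$$W_i=\frac1{v_i|\mathcal G|}\sum_{m\in\mathcal M_i,\,G\in\mathcal G}\exp\big\{\lambda_i[L(m,G)-\widehat L(m,G)]-D/8\big\}$$

has mean at most 1. Let $Q_i$ be the distribution from which $(m,G)$ is drawn when $i$ is chosen. By Jensen's inequality,

$$\lambda_i\sum Q_i(m,G)L(m,G)\le\log\sum Q_i(m,G)e^{\lambda_iL(m,G)}=\lambda_iF_i+D/8+\log W_i.$$

Since $\mathbb E\log(1+W_i)\le\log2\le D$, it follows that

$$L(C_{n,\ell})\le\mathbb E\min_iF_i+\sum_{i\ge0}\frac{9D}{8\lambda_i}\le\mathbb E\min_iF_i+4\sqrt{D/\ell}.$$

Let $\emptyset\ne\mathcal S\subset\mathcal M_i$. In the sum defining $F_i$, keep only the $m\in\mathcal S$, each with a map that attains $a_m$. Another use of Jensen's inequality gives

$$L(C_{n,\ell})\le\max_{m\in\mathcal S}a_m+\frac{D+\log(v_i/|\mathcal S|)}{\sqrt{Dv_i}}+4\sqrt{D/\ell}.\tag{3}$$

For (b), fix $m$ and take $\mathcal S=\{m\}$. For large $n$, $m$ belongs to some $\mathcal M_i$, and $v_i>(n-m)/2\to\infty$. The last two terms of (3) therefore tend to zero.

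For (a), let $\mathcal S$ be any set of $\ell$ integers in $[1,n-\ell]$. Some $i$ has $|\mathcal S\cap\mathcal M_i|\ge2^{-i-1}\ell$. For this intersection, the middle term of (3) is at most $(2i+2)2^{-i/2}\sqrt{D/\ell}\le3\sqrt{D/\ell}$. Hence

$$L(C_{n,\ell})\le\max_{m\in\mathcal S}a_m+\epsilon/2.\tag{4}$$

Cover $[0,1]$ by $\lceil2/\epsilon\rceil$ intervals of length $\epsilon/2$. Suppose that $2\ell$ exceptional sizes have their values $a_n$ in the same interval. Apply (4) to the largest of them, with $\mathcal S$ the $\ell$ smallest. This shows that the largest is not exceptional, a contradiction. Thus there are fewer than $2\ell\lceil2/\epsilon\rceil\le1200D/\epsilon^3$ exceptional sizes. □

PROOF OF THEOREM 2

The quantity $N(\epsilon,J)$ is nonincreasing in $\epsilon$. It is nondecreasing in $J$ because rules can be repeated. Both facts persist when only sizes up to a given bound are counted.

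(a) Take $K_0$ to be an integer, and suppose first that $K=\lfloor\log_2J\rfloor\ge K_0$. Put $B=\lfloor(\gamma_0/(16\epsilon))^{1/2}\rfloor$. For small $\epsilon$, the values $h=36KB^4$ and $\gamma=\gamma_0/B$ meet the conditions of Proposition 1 for $2^K$ rules, with $c_0=36\gamma_0^2$. By Proposition 2,

$$N(\epsilon,J)\ge36\alpha KB^5,$$

counting only sizes below $144KB^5$. This proves (a) for $J\ge2^{K_0}$.

For smaller $J$ it suffices to treat $J=2$. Place $2^{K_0}$ rules at the leaves of a binary tree of depth $K_0$. At each inner node, combine the two children optimally with tolerance $\epsilon$. The result is again a rule. If $n$ is exceptional at no node, then the root is within $K_0\epsilon$ of the best leaf. Thus

$$N(K_0\epsilon,2^{K_0})\le(2^{K_0}-1)\,N(\epsilon,2).$$

The same inequality holds when only sizes up to a given bound are counted, and (a) follows.

(b) Put $B=\lfloor1/(32\epsilon)\rfloor$, so that $\log J\ge1000B$. Propositions 1 and 3 apply with $\gamma=1/2$, $h=\lfloor B^2\log J/40\rfloor$ and an absolute constant $c_0$. They give $\alpha hB$ exceptional sizes below $4hB$, and $hB\asymp\epsilon^{-3}\log J$. □

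The remaining proofs use two lemmas. In the first, $P$ is determined by a random parameter with finitely many values, and expectations include this parameter. For unrestricted classifiers let $\mathcal I_u$ be the $\sigma$-field generated by $\mathbb T_u$ and $\boldsymbol\chi_{u+1}$. For forward classifiers let it be generated by $O_1,Y_1,\dots,O_u,Y_u,O_{u+1}$. In either case put

$$\Phi(u)=\mathbb E\,|\mathbb E[Y_{u+1}\mid\mathcal I_u]|.$$

**Lemma 1** *Let the rules be deterministic, and let $\theta$ be a function of the parameter with at most $J'$ values, where $J'\ge2$. Let $g_t^*=G_\theta(\widehat g_{t,1},\dots,\widehat g_{t,J})$ with $G_\theta\in\mathcal G$. Suppose that $\Gamma>0$, that $h\Gamma^2\ge c_0\log J'$ with $c_0>0$, and that*

$$\mathbb E[Yg_t^*(\boldsymbol\chi)]\ge\Phi(u)+\Gamma\qquad\text{for }t\le u<t+h.$$

*Then, for every combined classifier of the corresponding class, $t$ is $(\Gamma/4)$-exceptional with probability at least $\alpha$, where $\alpha>0$ depends only on $c_0$.*

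The second lemma is the information-percolation bound of Abbe and Boix-Adserà [1]; see also Polyanskiy and Wu [17]. We include a proof to cover parallel edges.

**Lemma 2** *Place independent uniform signs $u_a$ on the vertices of a finite multigraph. For each edge $e$ observe, independently given $u$, a sign whose mean is $\rho_e$ times the product of the signs at its ends. Then $\mathbb E(\mathbb E[u_au_{a'}\mid\text{observations}])^2$ is at most the probability that $a$ and $a'$ are connected when the edges are opened independently with probabilities $\rho_e^2$.*

PROOF OF LEMMA 1

Let $p$ be the probability that $t$ is exceptional. Put $\xi=\theta$ on this event and $\xi=*$ off it. Predict $Y_{u+1}$ by $g_t^*(\boldsymbol\chi_{u+1})$ in the first case and by $C_t(\boldsymbol\chi_{u+1})$ in the second. This prediction uses only $\xi$, $\mathcal I_u$ and independent randomization.

For a fixed $P$, any classifier $g$ has $\mathbb E[Yg(\boldsymbol\chi)]=1-2L(g)$. The expected product of our prediction with $Y_{u+1}$ is therefore at least $\mathbb E[Yg_t^*(\boldsymbol\chi)]-\Gamma/2\ge\Phi(u)+\Gamma/2$. Consequently

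$$\mathbb E\,\big|\mathbb E[Y_{u+1}\mid\mathcal I_u,\xi]-\mathbb E[Y_{u+1}\mid\mathcal I_u]\big|\ge\Gamma/2.$$

By Pinsker's and Jensen's inequalities, the conditional mutual information $I(\xi;Y_{u+1}\mid\mathcal I_u)$ is at least $\Gamma^2/8$. By the chain rule, the sum of these terms over $t\le u<t+h$ is at most the entropy of $\xi$. With $H$ the binary entropy function, we obtain

$$(c_0/8)\log J'\le H(p)+p\log J'.$$

Thus $c_0/8\le H(p)/\log2+p$, which bounds $p$ away from zero. □

PROOF OF LEMMA 2

Fix an edge $e$ and condition on all the other observations. Let $m$ be the conditional mean of the product of the signs at the ends of $e$, and let $d$ be its conditional covariance with $u_au_{a'}$.

The observation on $e$ is binary, so regression on it is linear. It therefore increases the second moment of the posterior mean of $u_au_{a'}$ by

$$\frac{\rho_e^2d^2}{1-\rho_e^2m^2}\le\rho_e^2\,\frac{d^2}{1-m^2}\qquad(0/0=0).$$

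The right side is the increase obtained by revealing the product exactly with probability $\rho_e^2$, and revealing nothing otherwise. Make this replacement for each edge in turn. At the end, $u_au_{a'}$ is known if revealed edges connect $a$ to $a'$, and is uniform otherwise. □

PROOF OF PROPOSITION 1

For $b=1,\dots,B$ put

$$t_b=2h(B+b-1),\quad p_b=\frac{2B-b+1}{2B},\quad\rho_b=\frac1{2B-b+1},\quad s_b=\lfloor p_bt_b\rfloor-h.$$

*Stage $b$* is the set of sizes $t_b\le t<t_b+2h$. All these sizes are below $4hB$. Since $2hB\le p_bt_b\le9hB/4$, we have $s_b\in[hB,3hB]$. Choose a block satisfying (2) for $(\rho_b,s_b)$, and mark its ingredients by the subscript $b$. The parameters $\omega_1,\dots,\omega_B$ are drawn independently.

*The distribution.* To generate one observation, draw independently $U$ uniform on $\{1,\dots,2B\}$, uniform signs $S_1,\dots,S_{2B}$, and a uniform point $Z_b$ for each block. Set

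$$Y=\begin{cases}S_U\,\sigma_{\omega_U}(Z_U)&\text{if }U\le B,\\ S_U&\text{otherwise.}\end{cases}\tag{5}$$

The $k$-th *message* of the observation is $M_k=(S_k,\,Y\,\mathbb I_{\{U=k-1\}})$, for $k\le B$.

Draw also an independent $W$, uniform on $\{0,\dots,\overline w-1\}$. Take $\overline w$ so large that $4hB$ independent copies of $W$ are distinct except with probability at most $\delta=\gamma/(16B)$. Let $\mathbb F$ be a prime field with more than $4hB\overline w$ elements, and encode the six possible messages in $\mathbb F$.

Let $f_1,\dots,f_B$ be independent uniformly random polynomials over $\mathbb F$, with $\deg f_k<t_k(t_k+1)$. Together with the $\omega_b$, they form the parameter of $P$. The covariate $\boldsymbol\chi$ consists of $W$ and, for each $k\le B$,

$$\zeta_k,\qquad Z_k,\qquad\big(f_k(4hBW+r)\big)_{1\le r\le t_k},\qquad M_k+f_k(4hBW).$$

It has finitely many values, so it can be coded as a real number.

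*What the data reveal.* Let $t$ be in stage $b$. Condition on the event that the $t+1$ values of $W$ in $\mathcal I_t$ are distinct.

For $k\le b$, the covariates show at least $t_k(t_k+1)$ values of $f_k$ at distinct points. These determine $f_k$, and hence the $k$-th messages. For $k>b$, we have $t+1\le t_k$, so the covariates involve $f_k$ at no more than $t_k(t_k+1)$ distinct points. The coordinates that involve $f_k$ are then uniform and independent of everything else.

Apart from independent noise, $\mathcal I_t$ therefore contains exactly the $\zeta_k$, the $t$ labels, and the $Z_k$ and first $b$ messages of all $t+1$ observations.

Call an observation *active* if $U\ge b$. The first $b$ messages show whether it is active, and they give its label if it is not. The law of what is seen of an inactive observation does not depend on $\omega_b$.

For an active observation the signs $S_k$ with $k>b$ remain hidden. By (5), $S_bY$ has mean $\rho_b\sigma_{\omega_b}(Z_b)$, given all the $\omega_k$, all the $Z_k$ and $S_1,\dots,S_b$. So $(Z_b,S_bY)$ is an observation from block $b$, and the rest says nothing more about $\omega_b$.

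Let $A_t\sim{\rm Bin}(t,p_b)$ be the number of active training observations. Since $p_b\rho_b=1/(2B)$,

$$\Phi(t)\le1-p_b+\frac{\mathbb E\,\phi_b(A_t)}{2B}+\delta.\tag{6}$$

*The rules.* For $t$ in stage $b$, let $\widehat g_{t,j}(\boldsymbol\chi_{t+1})$ be the sign of $\mathbb E[Y_{t+1}\mid\mathcal I_t,\theta_b=j]$. Use the value 1 for ties, for impossible data and for all other $t$. These rules do not depend on the parameter. The same reduction, with the hint given, yields

$$\mathbb E[Y\widehat g_{t,\theta_b}(\boldsymbol\chi)]\ge1-p_b+\frac{\mathbb E\,\phi_b^*(A_t)}{2B}-\delta.\tag{7}$$

We have ${\rm Var}(A_t)\le hB$ and $p_bt_b\le\mathbb EA_t\le p_bt_b+2h$. By Chebyshev's inequality, $A_t\in[s_b,s_b+5h]$ except with probability at most $B/h$. For all $t,u$ in stage $b$, (2), (6) and (7) now give

$$\mathbb E[Y\widehat g_{t,\theta_b}(\boldsymbol\chi)]-\Phi(u)\ge\frac{\gamma-2B/h}{2B}-2\delta\ge\frac\gamma{4B}.$$

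Apply Lemma 1, with $\Gamma=\gamma/(4B)$ and $c_0/16$ in place of $c_0$, to the first $h$ sizes of each stage. For any combined classifier, the expected number of exceptional sizes among these is at least $\alpha hB$. Some value of the parameter gives at least this number. □

PROOF OF PROPOSITION 2

Assume that $K\ge2$ and that $B$ exceeds a large absolute constant. The ranges of $\rho$ and $s$ give $18KB^3\le V\le288KB^3$. With $\beta=\mu B$, we have

$$\frac1{24B}\le\beta\le\frac1{6B},\qquad\frac BV=\frac{2\beta^2}K.\tag{8}$$

We show that $\phi(s+5h)$ is at most $2\beta/\sqrt K$, whereas $\phi^*(s)$ is at least a constant times $\beta$.

*Step 1: without the hint.* Add $K$ auxiliary vertices carrying the signs $\theta_k$. Join each seed to the vertex of its group by an edge with $\rho_e=1$. Each of the $s+5h$ observations is an edge with $\rho_e=\rho$. This graph is independent of the signs, so Lemma 2 applies conditionally on it.

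The probability that $r$ given distinct pairs all carry open edges is at most $(\lambda/V)^r$, where

$$\lambda=\frac{2(s+5h)\rho^2}{V-1}\le1-\frac1B.$$

We count open self-avoiding paths between two given ordinary vertices. Those that avoid the auxiliary vertices have expected number at most $\sum_{r\ge1}V^{r-1}(\lambda/V)^r\le B/V$.

A path through $j\ge1$ auxiliary vertices has $j+1$ stretches of ordinary vertices. Summing over the first stretch gives a factor of at most $\sum_{r\ge0}\lambda^r\le B$, and the same holds for the last. Each middle stretch gives at most $VB$. There are at most $K^j$ choices of auxiliary vertices. Their $2j$ neighbors on the path are distinct, since a seed has only one group. These neighbors are seeds of the required groups with probability $(\mu/K)^{2j}$. The expected number of such paths is thus at most

$$B^2(VB)^{j-1}(\mu^2/K)^j=2^{-j}B/V.$$

Summing over $j$, and using Lemma 2 and the Cauchy–Schwarz inequality, we get

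$$\phi(s+5h)\le\sqrt{2B/V}=2\beta/\sqrt K.\tag{9}$$

*Step 2: a second moment with the hint.* With the hint, the signs of all seeds are known. For now let the number of observations be Poisson with mean $s-h$. The pairs then receive independent Poisson numbers of observations, each with mean $\nu=(s-h)/\binom V2$.

Consider $V-B-2\le v\le V$, and put

$$\lambda_v=v\nu\rho^2=\frac vV\cdot\frac{s-h}{s+5h}\cdot\lambda.$$

The three factors are at least $1-1/B$, $1-6/B$ and $1-2/B$. Hence $1-9/B\le\lambda_v\le1$.

Let $\mathcal H_v$ be generated by the seeds in $\{1,\dots,v\}$, their signs, and the observations on pairs within this set. Define

$$m_a=\mathbb E[u_a\mid\mathcal H_v],\qquad Q_v=\frac1v\sum_{a\le v}u_am_a,\qquad\overline Q_v=\mathbb E[Q_v\mid\mathcal H_v]=\frac1v\sum_{a\le v}m_a^2.$$

By symmetry, $q_v:=\mathbb EQ_v$ equals $\mathbb Em_a^2$ for each $a\le v$.

For products $u_au_{a'}$, knowing the signs of the seeds is equivalent to joining all seeds to a single auxiliary vertex. Lemma 2 and the path count of Step 1 then give, for $a\ne a'$,

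$$\mathbb E(\mathbb E[u_au_{a'}\mid\mathcal H_v])^2\le B/V+\mu^2B^2\le2\beta^2.$$

Let $u'$ be a conditionally independent copy of $u$ given $\mathcal H_v$. Then $Q_v=\mathbb E[v^{-1}\sum_{a\le v}u_au_a'\mid u,\mathcal H_v]$. Jensen's inequality and (8) yield

$$\mathbb E\overline Q_v^{\,2}\le\mathbb EQ_v^2\le\frac1{v^2}\sum_{a,a'\le v}\mathbb E(\mathbb E[u_au_{a'}\mid\mathcal H_v])^2\le\frac1v+2\beta^2\le3\beta^2.\tag{10}$$

*Step 3: adding one vertex at a time.* This step is a form of the cavity method [13]. Let $w=v+1\le V$, and let $F=\rho\sum Rm_a$, where the sum is over all observations $(\{a,w\},R)$ with $a\le v$. Given $u$ and $\mathcal H_v$, the variable $u_wF$ is compound Poisson with mean $\lambda_vQ_v$ and variance $\lambda_v\overline Q_v$. By (10),

$$2\,\mathbb E[u_wF]-\mathbb EF^2=\lambda_vq_v-\lambda_v^2\,\mathbb EQ_v^2\ge\lambda_vq_v-3\beta^2.$$

Every square-integrable $\mathcal H_{v+1}$-measurable $f$ satisfies $q_{v+1}\ge2\mathbb E[u_wf]-\mathbb Ef^2$. Take $f=u_w$ if $w$ is a seed, and $f=F$ otherwise. By (8), $3\beta^2\le\mu/2$ and $\mu\le1/B$, so

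$$q_{v+1}\ge\mu+(1-\mu)(\lambda_vq_v-3\beta^2)\ge\frac\mu2+\Big(1-\frac{10}B\Big)q_v.$$

Iterating $B$ times from $q_{V-B-2}\ge0$ gives

$$q_{V-2}\ge\frac\beta{20}(1-e^{-10})\ge\frac\beta{25}.\tag{11}$$

*Step 4: a bounded predictor.* By symmetry we may take the new pair to be $\{V-1,V\}$. Let $v=V-2$ and $\tau=(500\beta)^{-1/2}$. By (8), $1\le\tau\le1/\rho$. For $w\in\{V-1,V\}$ put

$$\psi_w=\sin\Big(\sum R\,\arcsin(\tau\rho\,m_a)\Big),$$

again summing over the observations $(\{a,w\},R)$ with $a\le v$. We predict $u_{V-1}u_V$ by $\psi_{V-1}\psi_V$.

Given $u$ and $\mathcal H_v$, the two variables $u_w\psi_w$ are independent. The characteristic function of a compound Poisson sum shows that each has mean $\Psi=e^{-X}\sin y$, where

$$y=\tau\lambda_vQ_v,\qquad 0\le X=\nu\sum_{a\le v}\Big(1-\sqrt{1-\tau^2\rho^2m_a^2}\Big)\le\tau^2\overline Q_v.$$

We have $|\Psi-y|\le X|y|+y^2/2$. By (10), (11), $\lambda_v\ge1/2$ and the Cauchy–Schwarz inequality,

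$$\mathbb E\Psi\ge\frac{\tau\beta}{50}-3\tau^3\beta^2-\frac32\tau^2\beta^2\ge\frac{\tau\beta}{50}-5\tau^3\beta^2=\frac{\tau\beta}{100}.$$

Therefore

$$\mathbb E[u_{V-1}u_V\,\psi_{V-1}\psi_V]=\mathbb E\Psi^2\ge(\mathbb E\Psi)^2\ge c_1\beta,\qquad c_1=2\cdot10^{-7}.$$

With $s$ observations we can simulate the Poisson sample unless its size exceeds $s$, in which case we predict 0. This has probability at most $s/h^2\le B^{-3}$. Thus $\phi^*(s)\ge c_1\beta-B^{-3}$. For $K\ge16/c_1^2$ and large $B$, (8) and (9) give

$$\phi^*(s)-\phi(s+5h)\ge c_1\beta/4\ge c_1/(96B).\qquad\square$$

PROOF OF PROPOSITION 3

This is the classical random coding argument and its converse; see [13]. With $t$ observations, let $\Lambda_a=\prod_{i\le t}(1+\rho R_iZ_i(a))$ for $a\in\Omega$. For $a\ne\omega$ it has mean 1 given $\omega$. The variable $\log\Lambda_\omega$ has mean $t\kappa$, where $\kappa\le\rho^2$, and variance $t(1-\rho^2)\,{\rm artanh}^2\rho\le t\rho^2$.

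Take $t=s$. Given the hint, choose the $\widehat a$ that maximizes $\Lambda_a$ among the $M$ remaining candidates. Apply Chebyshev's and Markov's inequalities at the threshold $e^{s\kappa-D/4}$. Since $s\rho^2\le3BD/40$,

$$\mathbb P\{\widehat a\ne\omega\}\le16s\rho^2/D^2+e^{-D/4}\le0.01.$$

When $\widehat a\neq\omega$, the product $Z(\widehat a)Z(\omega)$ has mean zero. Hence $\phi^*(s)\ge0.99$.

Now take $t=s+5h\le6hB$, without the hint. The posterior probabilities are $\pi_a=\Lambda_a/(JM\overline\Lambda)$, where $\overline\Lambda$ is the average of the $\Lambda_a$. The coordinates of $Z$ are orthonormal, so

$$\phi(t)^2\le\mathbb E\sum_a\pi_a^2=\mathbb E\pi_\omega.\tag{12}$$

The variable $\overline\Lambda$ is the density of the observations with respect to the uniform law. Hence $\mathbb P\{\overline\Lambda\le e^{-D/8}\}\le e^{-D/8}$. Also $t\kappa\le s\kappa+D/8$, so

$$\mathbb P\{\log\Lambda_\omega>s\kappa+D/4\}\le64t\rho^2/D^2\le9.6B/D.$$

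Outside these two events $\pi_\omega\le e^{-D/8}$, because $JM\ge e^{s\kappa+D/2}$. Thus $\mathbb E\pi_\omega\le0.01$ and $\phi(s+5h)\le0.1$. □

PROOF OF THEOREM 3

The upper bounds follow from Theorem 1(a). For the lower bounds we use blocks with no public information, in which $\theta=\omega$ is uniform on $J'$ values.

- For $N^{\rm f}$, let $J'=J$, let $Z$ be uniform on $\{-1,1\}^J$, and let $\sigma_\omega(Z)=Z(\omega)$.
- For $N_{\rm all}^{\rm f}$, let $Z$ be uniform on $\{-1,1\}^{J-2}$, and let $\sigma_\omega$ be uniform among all $J'=2^{2^{J-2}}$ sign functions on this set.

Let $B\ge4$, $h=\lfloor B^2\log J'/8\rfloor$ and $\rho\le1/B$. We claim that $\phi(2h)\le0.9$ in both cases. In the first, write $\mathbb E_0$ for expectation under uniform observations. As in (12), and by the Cauchy–Schwarz inequality,

$$\phi(2h)^2\le\frac1J\sum_a\mathbb E_0[\Lambda_a\pi_a]\le\Big(\frac{(1+\rho^2)^{2h}}J\Big)^{1/2}\le2^{-3/8}.$$

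In the second, Lemma 2 for a star with one leaf per value of $Z$ gives $\phi(2h)^2\le2h\rho^2/2^{J-2}\le1/4$.

Define the stages, $p_b$, $\rho_b$ and the label (5) as in the proof of Proposition 1. Now let the covariate contain $U$, $Y$ and all the $S_k$ and $Z_k$. For $m$ in stage $b$, define the vector of the $J$ predictions as follows.

- In the first case it is $(Y,\dots,Y)$ if $U<b$, and $S_bZ_b$ otherwise.
- In the second case it is $(1,Y,1,\dots,1)$ if $U<b$, and $(-1,S_b,Z_b)$ otherwise.

For all other $m$ the rules are constant. In both cases some $G_{\omega_b}\in\mathcal G$ returns $Y$ when $U<b$ and $S_b\sigma_{\omega_b}(Z_b)$ otherwise. For $t$ in stage $b$, the resulting classifier $g_t^*$ has

$$\mathbb E[Yg_t^*(\boldsymbol\chi)]=1-p_b+\frac1{2B}.$$

Let $u$ be in stage $b$. The predictions in $\mathcal I_u$ never involve the signs $S_k$ with $k>b$. For $i\le t_b$, $O_i$ does not involve $S_b$ either, so the law of $(O_i,Y_i)$ does not depend on $\omega_b$. Fewer than $2h$ training observations remain, and each gives at most one observation from block $b$. As in (6),

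$$\Phi(u)\le1-p_b+\frac{\phi_b(2h)}{2B}.$$

Lemma 1 applies to the first $h$ sizes of every stage, with $\Gamma=1/(20B)$ and an absolute constant $c_0$. Every forward classifier therefore has, under some distribution, at least $\alpha hB$ sizes that are $1/(80B)$-exceptional. Taking $B=\lfloor1/(80\epsilon)\rfloor$ completes the proof. □
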